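# Sharp Forgetting Rates for Cyclic and Reshuffled SGD via Star-convex Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained on $n$ jointly realizable tasks, one at a time, forgets earlier tasks even when each is revisited in every epoch. The worst-case forgetting after $K$ epochs has remained open. For linear regression in a fixed cyclic order, it was known only to lie between $n/K$ and $n^2/K$. We show that it is $\Theta(\min\{1,n\min\{n,d\}/K\})$ in dimension $d$, and that the dimension-free rate $n^2/K$ holds for all convex tasks. If the order may change between epochs, the worst-case rate becomes $K^{-\Theta(1/n)}$, so forgetting can return to a constant level after exponentially many epochs. These results follow from sharp last-iterate bounds for stochastic gradient descent (SGD) with constant learning rates up to $1/L$. Our upper bounds apply the epochwise star-convex path argument of Zhou et al. (2019) with reference points taken from the path itself.

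## 1 Introduction

Learning a new task can destroy what was learned on earlier ones. Evron et al. (2022) introduced a basic model of this effect. There are $n$ linear regression tasks with a common solution, and the learner fits them in turn, each time moving to the nearest solution of the current task. The *forgetting* after $K$ epochs is the average loss of the final model on the $n$ tasks.

For a fixed cyclic order, they proved a lower bound of order $n/K$. Swartworth et al. (2023) later proved a dimension-free upper bound of order $n^2/K$, leaving a gap of a factor $n$. These analyses study the powers of one matrix. They do not cover nonlinear tasks, or orders that change between epochs.

In this study, we settle the worst-case rate in all three settings. Our starting point is the argument of Zhou et al. (2019) for the deterministic convergence of reshuffled SGD. They sum a star-convexity inequality over an epoch, with a common minimizer as the reference point, and they track the iterates at which a given sample is visited. They do not consider rates or forgetting. We let the earlier visits to a sample serve as reference points for its later visits. The resulting inequality limits how fast the loss can grow back after it has become small.

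### 1.1 Our Contributions

We study SGD with learning rate $\eta\le 1/L$ on $n$ convex, $L$-smooth losses with a common minimizer. The rates depend on $n$ and $\eta$ through $\tau=n\eta L$. We summarize the case $\tau\ge1$. Continual learning corresponds to $\tau=n$.

For arbitrary reshuffling, the worst-case loss of the last iterate is $K^{-\Theta(1/\tau)}$. The upper bound needs convexity only in a cumulative form along the path. The lower bound uses quadratic losses, two permutations, and at most $\log_4K$ changes of order.

For a fixed order, the worst-case loss is $\Theta(\min\{1,\tau^2/K\})$. For quadratic losses we also determine the dependence on the dimension. This closes the gap for continual linear regression and extends the sharp rate to convex tasks.

### 1.2 Related Work

The closest works are Evron et al. (2022) and Swartworth et al. (2023). In our notation, the first proves the lower bound $\Omega(n/K)$ for $K\ge n$ and the upper bounds $O(n^{3/2}/\sqrt K)$ and $O(nd/K)$. The second obtains $O(n^2/K)$ from the numerical range of a product of projections. Reich & Zalas (2023) also give polynomial estimates for cyclic projections onto subspaces. Sakai (1995) proves norm convergence for subspaces in quasi-periodic orders. Evron et al. (2023) show that continual linear classification leads to projections onto polyhedra.

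Liu & Zhou (2024) and Cai & Diakonikolas (2024) give last-iterate bounds for shuffling and incremental gradient methods with learning rates $O(1/(nL))$. Larger learning rates have been analyzed under random sampling (Attia et al., 2025; Schliserman & Koren, 2026) and random reshuffling (Liu, 2026; Chen & Zhang, 2026). Our bounds hold for every realization of the order.

Several of our tools have precedents. Using earlier iterates as comparators is a standard last-iterate device (Shamir & Zhang, 2013). The displacement bound in Theorem 3 is a discrete relative of the regularizing effect of gradient flows (Brezis, 1973). The rotation produced by a loop of projections is the geometric phase of Pancharatnam (1956) and Berry (1984). Carrying a vector through a chain of orthogonal directions recalls the divergence examples of Paszkiewicz (2012) and Kopecká & Müller (2014), whose orders omit a subspace for arbitrarily long stretches.

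## 2 Problem Setup and Preliminaries

We consider the problem
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n\ell_i(x).\tag{P}$$

**Assumption 1.** The losses satisfy:

1. Each $\ell_i$ is non-negative and has an $L$-Lipschitz gradient.
2. There is a point $x^*$ with $\ell_i(x^*)=0$ for all $i$.

The algorithm starts at a point $x_0$ with $\|x_0-x^*\|\le D$ and uses a learning rate $0<\eta\le1/L$. In epoch $B=0,1,\dots$ it visits the losses in the order of a permutation $\pi_B$:
$$x_{k+1}=x_k-\eta\nabla\ell_{\xi_k}(x_k),\qquad \xi_{nB+t}=\pi_B(t+1),\quad 0\le t<n.\tag{SGD}$$
The order is *fixed* if all the $\pi_B$ coincide. Under *arbitrary reshuffling* they are unrestricted.

Let $z_B=x_{nB}$. Let $y_{B,i}$ be the iterate at which $\ell_i$ is sampled in epoch $B$, and let $g_{B,i}=\nabla\ell_i(y_{B,i})$. We write
$$\tau=n\eta L,\qquad E_B=2\eta\sum_{i=1}^n\ell_i(y_{B,i}),\qquad \Lambda_B=\eta\sum_{i=1}^n\|g_{B,i}\|.$$
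Thus $E_B$ is the scaled loss met during epoch $B$, and $\Lambda_B$ is the length of the path in that epoch.

Continual learning is a special case. Let task $i$ have a closed convex solution set $C_i$, and put $\ell_i=\frac12\operatorname{dist}(\cdot,C_i)^2$. This loss is convex and $1$-smooth, and a step with $\eta=1$ is the projection onto $C_i$. The forgetting is
$$\mathcal F_K=\frac1n\sum_{i=1}^n\operatorname{dist}(z_K,C_i)^2=2f(z_K).$$

In linear regression, $C_i=\{x:X_ix=b_i\}$ with $\|X_i\|\le1$, and Evron et al. (2022) measure the residual $\|X_ix-b_i\|$. The residual is at most the distance to $C_i$, with equality when $X_i$ is an orthogonal projection. Hence the two measures have the same worst case. Their convention $x_0=0$ is obtained by a translation.

## 3 Forgetting under Arbitrary Reshuffling

### 3.1 Self-referenced Star-convex Path

We treat the minimizer as an additional epoch with label $*$, by setting $y_{*,i}=x^*$, $g_{*,i}=0$ and $E_*=0$.

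**Definition 1 (Self-referenced star-convex path).** A path of SGD is self-referenced star-convex if, for every epoch $B$ and every $A\in\{*,0,\dots,B-1\}$,
$$\sum_{i=1}^n\Big[\ell_i(y_{B,i})-\ell_i(y_{A,i})+\langle y_{A,i}-y_{B,i},g_{B,i}\rangle+\frac{\|g_{B,i}-g_{A,i}\|^2}{2L}\Big]\le0.\tag{1}$$

For $A=*$, this is the epochwise condition of Zhou et al. (2019) with an added gradient term, which lets us reach $\eta=1/L$. If the losses are convex, every summand in (1) is non-positive (Nesterov, 2004, Theorem 2.1.5). In that case every path satisfies the definition.

**Lemma 1 (Epochwise estimates).** *Let Assumption 1 hold, and let the path be self-referenced star-convex. Then, for every $B\ge0$:*

1. $\|z_{B+1}-x^*\|^2\le\|z_B-x^*\|^2-E_B$. *In particular,* $\sum_BE_B\le D^2$.
2. $\Lambda_B\le\sqrt{\tau E_B}$ *and* $\max\{f(z_B),f(z_{B+1})\}\le L(\tau+\tau^{-1})E_B$.
3. *For* $0\le A<B$,
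$$\|z_{B+1}-z_{A+1}\|^2\le\|z_B-z_{A+1}\|^2-E_B+E_A+2\tau\sqrt{E_AE_B}.$$

Item 1 gives a finite budget for the epoch losses. Item 3 shows that a large loss at the end forces part of this budget to be spent at every earlier time scale.

**Theorem 1 (Rate under arbitrary reshuffling).** *Under the conditions of Lemma 1, suppose that $\tau\ge1$. Then, for all permutations $\pi_0,\pi_1,\dots$ and all $K\ge1$,*
$$f(z_K)\le 3LD^2K^{-1/(28\tau)}.$$

### 3.2 Verifying Sharpness of the Exponent

Our lower bounds use losses $\frac L2\|Px\|^2$ with $P$ an orthogonal projection. A step on such a loss is the map $I-\lambda P$, where $\lambda=\eta L$. The next lemma arranges such steps in a loop that rotates a vector and barely shortens it. Complex spaces are regarded as real spaces of twice the dimension.

**Lemma 2 (A rotating loop).** *Let $\lambda\in(0,1]$ and $p\in(0,\frac12]$. Let $m$ be an integer with $\sigma:=\lambda m\ge1600$. There are rank-one orthogonal projections $P_1,\dots,P_m$ on $\mathbb C^2$ and unit vectors $u,v$ such that, with $F=(I-\lambda P_m)\cdots(I-\lambda P_1)$:*

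1. $Fv=\zeta v$, *where* $|\zeta-e^{2\pi\mathrm ip}|\le100p/\sigma$.
2. $F^*Fu=\mu u$, *where* $1-200p/\sigma\le\mu\le1$, *and* $\|u-v\|\le30\sqrt{p/\sigma}$.
3. $\frac1m\sum_{r=1}^mP_r\succeq\frac p4I$.

Two copies of the loop form a switch. The order $1,\dots,m,1,\dots,m$ applies $F^2$ and rotates $v$. The order $1,\dots,m,m,\dots,1$ applies $F^*F$ and only rescales $u$. A quarter turn costs a fraction $O(1/\sigma)$ of the norm, however small $p$ is. We chain such turns to move the iterate into directions of geometrically increasing loss.

Throughout, $\tau_0=12800$.

**Theorem 2 (Slow reshuffling).** *There are absolute constants $c,C>0$ with the following property. For all $n,\eta,L$ with $\eta\le1/L$ and $\tau\ge1$, and all $K\ge1$, there are convex quadratic losses satisfying Assumption 1, an initial point, and permutations such that*
$$f(z_K)\ge cLD^2K^{-C/\tau}.$$
*The dimension is at most $4+3\log_4K$. At most two permutations occur, and the order changes at most $\log_4K$ times. If $\tau\ge\tau_0$, each Hessian is $L$ times an orthogonal projection.*

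### Discussion

By Lemma 1, the average of $f(z_1),\dots,f(z_K)$ is at most $2\tau LD^2/K$ when $\tau\ge1$. The slow rate is therefore specific to the last iterate.

Theorem 2 also explains the small learning rates in earlier work. Fix $a>0$. A dimension-free last-iterate bound $O(K^{-a})$ for all permutation sequences requires $\eta=O_a(1/(nL))$, even if the prefactor may depend arbitrarily on $n$.

## 4 Forgetting in a Fixed Order

### 4.1 Comparing Consecutive Epochs

When the order is fixed, consecutive epochs apply the same non-expansive maps. We combine this fact with (1) for $A=B-1$.

**Theorem 3 (Rate in a fixed order).** *Let Assumption 1 hold with convex losses, and let the order be fixed. Then, for all $\eta\le1/L$ and $K\ge1$,*
$$\|z_{K+1}-z_K\|\le\frac{\sqrt{6(1+\tau^2)}\,D}{K},\qquad f(z_K)\le\frac{5(1+\tau^2)^{3/2}D^2}{n\eta K}.$$
*In particular, $f(z_K)\le15\tau^2LD^2/K$ when $\tau\ge1$.*

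For projections onto affine sets, this recovers the order of the bound of Swartworth et al. (2023). The proof uses no spectral theory, which is why it applies to nonlinear tasks.

### 4.2 Verifying Sharpness of the Rate

For the lower bound, we spread the initial point over many planes that rotate at slightly different speeds. The components drift out of phase and later realign. A second group of losses is large in the direction of the initial point. The iterate is nearly orthogonal to that direction for most of the run, so these losses have little time to damp it.

**Theorem 4 (Exact order for quadratics).** *Let $\tau\ge1$, $d\ge8$ and $K\ge1$. In a fixed order, the supremum of $f(z_K)$ over convex quadratic instances in $\mathbb R^d$ satisfying Assumption 1 is*
$$\Theta\Big(LD^2\min\Big\{1,\frac{\tau\min\{\tau,d\}}{K}\Big\}\Big),$$
*with absolute constants. If $\tau\ge\tau_0$, the lower bound is attained with Hessians that are $L$ times orthogonal projections.*

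Taking $L=\eta=D=1$ in Theorems 1–4 gives our results for continual learning.

**Corollary 1 (Worst-case forgetting).** *Consider $n\ge\tau_0$ tasks with a common solution within distance $1$ of the initial point.*

1. *For linear regression in a fixed order and dimension $d\ge8$, the worst case of $\mathcal F_K$ is $\Theta(\min\{1,n\min\{n,d\}/K\})$.*
2. *For convex tasks in a fixed order and unrestricted dimension, it is $\Theta(\min\{1,n^2/K\})$.*
3. *Under arbitrary reshuffling and in unrestricted dimension, it lies between $cK^{-C/n}$ and $6K^{-1/(28n)}$, for both linear regression and convex tasks.*

Thus, for $\varepsilon$ below an absolute constant, guaranteeing forgetting at most $\varepsilon$ in every dimension takes $\Theta(n^2/\varepsilon)$ epochs in a fixed order. It takes $(1/\varepsilon)^{\Theta(n)}$ epochs under arbitrary reshuffling.

## 5 Conclusion

Epochwise star-convexity toward earlier iterates gives sharp deterministic bounds on the last iterate of SGD. Together with the loop construction, it settles the order of cyclic forgetting and separates fixed orders exponentially from changing ones. Our hard instances depend on the horizon, and their permutations are adversarial rather than random. The constants are not optimized, and we do not determine the constant in the exponent $\Theta(1/\tau)$.

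## References

A. Attia, M. Schliserman, U. Sherman, T. Koren. Fast last-iterate convergence of SGD in the smooth interpolation regime. *NeurIPS*, 2025.

M. V. Berry. Quantal phase factors accompanying adiabatic changes. *Proc. R. Soc. A*, 1984.

H. Brezis. *Opérateurs maximaux monotones*. North-Holland, 1973.

X. Cai, J. Diakonikolas. Last iterate convergence of incremental methods and applications in continual learning. arXiv:2403.06873, 2024.

Z. Chen, Z. Zhang. Large-step last-iterate convergence of random-reshuffling stochastic gradient descent. arXiv:2610.19444, 2026.

I. Evron, E. Moroshko, R. Ward, N. Srebro, D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.

I. Evron et al. Continual learning in linear classification on separable data. *ICML*, 2023.

E. Kopecká, V. Müller. A product of three projections. *Studia Math.*, 2014.

Z. Liu. Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005, 2026.

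Z. Liu, Z. Zhou. On the last-iterate convergence of shuffling gradient methods. *ICML*, 2024.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

S. Pancharatnam. Generalized theory of interference, and its applications. *Proc. Indian Acad. Sci. A*, 1956.

A. Paszkiewicz. The Amemiya–Ando conjecture falls. arXiv:1203.3354, 2012.

S. Reich, R. Zalas. Polynomial estimates for the method of cyclic projections in Hilbert spaces. *Numer. Algorithms*, 2023.

M. Sakai. Strong convergence of infinite products of orthogonal projections in Hilbert space. *Appl. Anal.*, 1995.

M. Schliserman, T. Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.

O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.

W. Swartworth, D. Needell, R. Ward, M. Kong, H. Jeong. Nearly optimal bounds for cyclic forgetting. *NeurIPS*, 2023.

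Y. Zhou, J. Yang, H. Zhang, Y. Liang, V. Tarokh. SGD converges to global minimum in deep learning via star-convex path. *ICLR*, 2019.

---

# Supplementary Materials

## A Proof of Lemma 1

Let $\ell$ be non-negative and $L$-smooth. The descent inequality at $x-\nabla\ell(x)/L$ gives $\|\nabla\ell(x)\|^2\le2L\ell(x)$. By smoothness and Young's inequality,
$$\ell(y)\le\ell(x)+\frac{\|\nabla\ell(x)\|^2}{2L}+L\|y-x\|^2\le2\ell(x)+L\|y-x\|^2.\tag{2}$$

We first prove item 2. Cauchy–Schwarz gives $\Lambda_B^2\le n\eta^2\sum_i\|g_{B,i}\|^2\le\tau E_B$. Both $z_B$ and $z_{B+1}$ are within distance $\Lambda_B$ of each $y_{B,i}$. Averaging (2) over $i$ therefore bounds their losses by $E_B/(n\eta)+L\tau E_B=L(\tau^{-1}+\tau)E_B$.

Next, fix a point $z$ and a label $A\in\{*,0,\dots,B-1\}$. The step on $\ell_i$ in epoch $B$ changes the squared distance to $z$ by
$$2\eta\langle g_{B,i},y_{A,i}-y_{B,i}\rangle+\eta^2\|g_{B,i}\|^2-2\eta\langle g_{B,i},y_{A,i}-z\rangle.$$
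By (1) and $\eta/L\ge\eta^2$, the first terms sum to at most
$$E_A-E_B-\eta^2\sum_i\|g_{B,i}-g_{A,i}\|^2.$$
Since $\|g\|^2-\|g-g'\|^2\le2\langle g,g'\rangle$, we obtain
$$\|z_{B+1}-z\|^2-\|z_B-z\|^2\le E_A-E_B-2\eta\sum_i\langle g_{B,i},\,y_{A,i}-\eta g_{A,i}-z\rangle.\tag{3}$$

For $A=*$ and $z=x^*$, the last sum vanishes. This proves item 1.

For $0\le A<B$, take $z=z_{A+1}$. The point $y_{A,i}-\eta g_{A,i}$ lies on the path of epoch $A$, so it is within distance $\Lambda_A$ of $z$. The last term of (3) is then at most $2\Lambda_A\Lambda_B\le2\tau\sqrt{E_AE_B}$. This proves item 3. ∎

## B Proof of Theorem 1

We count epochs backward from the end. Set
$$a_t=E_{K-t}\quad(1\le t\le K),\qquad S_t=\frac{f(z_K)}L+\sum_{s=1}^ta_s\quad(0\le t\le K).$$
The sequence $S_t$ is non-decreasing. Smoothness gives $f(z_K)\le\frac L2\|z_K-x^*\|^2$, so item 1 of Lemma 1 yields $S_K\le\frac32D^2$.

Fix $t\in\{1,\dots,K\}$ and let $A=K-t$. Summing item 3 of Lemma 1 over $B=A+1,\dots,K-1$ gives
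$$\|z_K-z_{A+1}\|^2+\sum_{s<t}a_s\le(t-1)a_t+2\tau\sum_{s<t}\sqrt{a_sa_t}.$$
By (2), item 2 and $\tau\ge1$, we also have $f(z_K)/L\le4\tau a_t+\|z_K-z_{A+1}\|^2$. Hence
$$S_{t-1}\le(4\tau+t-1)a_t+2\tau\sum_{s<t}\sqrt{a_sa_t}.$$

Now use $2\sqrt{a_sa_t}\le\sqrt{t/s}\,a_t+\sqrt{s/t}\,a_s$ and $\sum_{s<t}\sqrt{t/s}\le2t$. After division by $t$,
$$\frac{S_{t-1}}t\le7\tau a_t+\tau t^{-3/2}\sum_{s<t}\sqrt s\,a_s.$$
Sum this over $t=M+1,\dots,N$, where $0\le M<N\le K$. Since $\sum_{t>s}t^{-3/2}\le2/\sqrt s$, we get
$$S_M\log\frac{N+1}{M+1}\le9\tau S_N.\tag{4}$$

Let $b=\lceil e^{18\tau}\rceil$, so that $b\le e^{19\tau}$. By (4), $S_{b^{j+1}-1}\ge2S_{b^j-1}$ whenever $j\ge0$ and $b^{j+1}\le K+1$. Therefore
$$\tfrac32D^2\ge S_K\ge2^{\lfloor\log_b(K+1)\rfloor}S_0\ge\tfrac12K^{(\log2)/(19\tau)}\,\frac{f(z_K)}L.$$
The theorem follows because $(\log2)/19>1/28$. ∎

## C Proof of Lemma 2

We write $\langle a,b\rangle=a^*b$. Define
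$$U=\operatorname{diag}(1,e^{2\pi\mathrm i/m}),\qquad v=(\sqrt{1-p},\sqrt p),\qquad v'=U^{-1}v.$$
Let $\omega=\langle v',v\rangle=1-p+pe^{2\pi\mathrm i/m}$, and put $\gamma=|\omega|^2$ and $s^2=1-\gamma$. Then
$$0<s^2=2p(1-p)\Big(1-\cos\frac{2\pi}m\Big)\le\frac{4\pi^2p}{m^2}.$$
Since $m\ge\sigma\ge1600$, we have $\gamma\ge0.99$.

**Construction.** Put $t_1=2s^2/(\gamma\lambda)$. Then $t_1\le80p/(\lambda m^2)\le\lambda/2$, so $\gamma t_1(\lambda-t_1)\ge s^2$. By continuity, some $t\in[0,t_1]$ satisfies
$$\gamma t(\lambda-t)=(1-\lambda)s^2.\tag{5}$$

Let $g=v-(1-t)\omega v'$. It is the sum of the orthogonal vectors $v-\omega v'$ and $t\omega v'$. Hence
$$\|g\|^2=s^2+t^2\gamma,\qquad\langle g,v\rangle=s^2+t\gamma,$$
and (5) says that $\lambda\langle g,v\rangle=\|g\|^2$. With $\nu=g/\|g\|$, it follows that
$$(I-\lambda\nu\nu^*)v=v-g=(1-t)\omega v'.$$

Set $T=U(I-\lambda\nu\nu^*)$ and $P_r=U^{-(r-1)}\nu\nu^*U^{r-1}$. Then $Tv=(1-t)\omega v$ and $I-\lambda P_r=U^{-r}TU^{r-1}$. Since $U^m=I$, the product telescopes to $F=T^m$.

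**Item 1.** We have $Fv=\zeta v$ with $\zeta=(1-t)^m\omega^m$. If $X$ is binomial with parameters $m$ and $p$, then $\omega^m=\mathbb E\,e^{2\pi\mathrm iX/m}$. The inequality $|e^{\mathrm i\theta}-1-\mathrm i\theta|\le\theta^2/2$ gives
$$|\omega^m-e^{2\pi\mathrm ip}|\le2\pi^2\operatorname{Var}(X/m)\le20p/\sigma.$$
Also, $1-(1-t)^m\le mt\le80p/\sigma$. Adding these bounds proves item 1.

**Item 2.** Let $\mu\ge\mu'$ be the eigenvalues of $F^*F$. Let $u$ be a unit eigenvector for $\mu$ with $\langle u,v\rangle\ge0$. As $F$ is a contraction,
$$1\ge\mu\ge|\zeta|^2\ge1-200p/\sigma.$$
Moreover, $\mu'\le|\det F|=(1-\lambda)^m\le\frac12$. Therefore
$$|\zeta|^2=\|Fv\|^2\le1-\tfrac12\big(1-\langle u,v\rangle^2\big).$$
It follows that $\|u-v\|^2\le2(1-\langle u,v\rangle^2)\le800p/\sigma$.

**Item 3.** Averaging over the $m$-th roots of unity gives $\frac1m\sum_rP_r=\operatorname{diag}(|\nu_1|^2,|\nu_2|^2)$. Write $\nu=\alpha v+\beta(\sqrt p,-\sqrt{1-p})$. Then
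$$|\alpha|^2=\frac{s^2+t\gamma}\lambda\le\frac{3s^2}{\lambda^2}\le\frac{120p}{\sigma^2}\le\frac p{16},$$
and so $|\beta|\ge\frac34$. Since $1-p\ge p$, both coordinates of $\nu$ have modulus at least $\frac34\sqrt p-\frac14\sqrt p=\frac12\sqrt p$. ∎

## D Proof of Theorem 2

### D.1 Reductions

These reductions are also used for Theorem 4. By scaling, we take $D=1$, and all our instances have $x^*=0$. It suffices to obtain the required loss at some epoch $N\ge K$, because we may then start the run at $z_{N-K}$, whose norm is at most $1$.

Suppose that $1\le\tau<\tau_0$. On the real line, take $\ell_i(x)=hx^2/2$ for all $i$, with $h=L/(2\tau K)$ and $x_0=1$. Then $z_K=(1-\eta h)^{nK}\ge\frac12$, so
$$f(z_K)\ge\frac L{16\tau K}.\tag{6}$$
This proves the theorem in this range, provided $C\ge\tau_0$ and $c\le1/(16\tau_0)$.

From now on, $\tau\ge\tau_0$. We set
$$\lambda=\eta L,\qquad m=\lfloor n/4\rfloor\ge n/8,\qquad\sigma=\lambda m\ge\tau/8\ge1600.$$
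We specify at most $4m$ losses of the form $\frac L2\|Qx\|^2$, with $Q$ an orthogonal projection. The remaining losses are zero.

### D.2 Construction

Let $J=\max\{1,\lceil\log_4K\rceil\}$. We work in the real orthogonal sum
$$\operatorname{span}(e_0,\dots,e_J)\oplus H_0\oplus\dots\oplus H_{J-1},$$
where the $e_j$ are orthonormal and each $H_j$ has dimension two. For $0\le j<J$, let
$$W_j=\operatorname{span}(e_j,e_{j+1})\oplus H_j,\qquad N_j=4^{J-j},\qquad p_j=\frac1{8N_j}.$$

Apply Lemma 2 with $p=p_j$ to obtain $P^{(j)}_r,F_j,u_j,v_j,\zeta_j,\mu_j$. Identify $\mathbb C^2$ with $W_j$ by a real isometry that sends $u_j$ to $e_j$, sends $\mathrm iu_j$ to $e_{j+1}$, and sends the complex line $u_j^\perp$ onto $H_j$. Extend $P_r^{(j)}$ by zero on $W_j^\perp$.

Spaces $W_j$ with distinct indices of the same parity are orthogonal. Hence
$$Q_{b,r}=\sum_{j\equiv b\ (\mathrm{mod}\ 2)}P_r^{(j)},\qquad b\in\{0,1\},\quad1\le r\le m,$$
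are orthogonal projections. Group $b$ consists of two copies of each loss $\frac L2\|Q_{b,r}x\|^2$.

The permutation $\pi^{(b)}$ first visits group $b$ in the order $1,\dots,m,1,\dots,m$. It then visits the other group in the order $1,\dots,m,m,\dots,1$, and finally the zero losses.

We start at $e_0$ and run phases $j=0,\dots,J-1$. Phase $j$ consists of $N_j$ epochs with the permutation $\pi^{(j\bmod2)}$. The total number of epochs is $N\ge4^J\ge K$. The dimension is $3J+1$, and the order changes $J-1$ times.

### D.3 Analysis

Fix a phase $j$ and define
$$Y_j=\operatorname{span}(e_{j+1},\dots,e_J)\oplus H_j\oplus\dots\oplus H_{J-1},\qquad Y_J=\{0\}.$$
We claim that the epoch map in this phase commutes with the orthogonal projections onto $W_j$ and $Y_{j+1}$.

For the first group, consider an index $l$ with the parity of $j$. The space $W_l$ either equals $W_j$ or is orthogonal to it. It is orthogonal to $Y_{j+1}$ if $l\le j$, and contained in $Y_{j+1}$ if $l\ge j+2$. So every step of this group commutes with both projections. The group acts on $W_j$ as $F_j^2$.

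The second group acts as $F_l^*F_l$ on each $W_l$ of the other parity, and as the identity on the orthogonal complement of these spaces. This symmetric map has every $e_l$ as an eigenvector and preserves every $H_l$. Hence it also commutes with both projections, which proves the claim.

Let $\Gamma_j$ be the restriction of the second group's map to $W_j$. It fixes $H_j$, and it multiplies $e_j$ and $e_{j+1}$ by $\mu_{j-1}$ and $\mu_{j+1}$ respectively, where $\mu_{-1}=\mu_J=1$. Consecutive values of $p_j$ differ by a factor of four, so Lemma 2 gives
$$\|\Gamma_j-I\|\le800p_j/\sigma.$$
The epoch map on $W_j$ is the real-linear contraction $G_j=\Gamma_jF_j^2$.

We show by induction that the iterate at the start of phase $j$ is orthogonal to $Y_j$. This holds for $j=0$. If it holds for $j$, the component in $Y_{j+1}\subset Y_j$ is zero at the start of the phase, and it stays zero by the claim.

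Consequently, the component in $W_j$ at the start of phase $j$ has the form $\alpha_je_j$. Writing $\alpha_J=\langle e_J,z_N\rangle$, we have
$$\alpha_0=1,\qquad\alpha_{j+1}=\alpha_j\langle e_{j+1},G_j^{N_j}e_j\rangle.\tag{7}$$

Let $\rho=e^{4\pi\mathrm ip_j}$, so that $\rho^{N_j}=\mathrm i$. For every unit complex multiple $w$ of $v_j$,
$$\|G_jw-\rho w\|\le\|\Gamma_j-I\|+|\zeta_j^2-\rho|\le1000p_j/\sigma.$$
Telescoping over $N_j$ epochs gives $\|G_j^{N_j}v_j-\mathrm iv_j\|\le125/\sigma$. Replacing $v_j$ by $u_j$ costs at most $2\|u_j-v_j\|\le60\sqrt{p_j/\sigma}$. Therefore
$$\|G_j^{N_j}e_j-e_{j+1}\|\le\epsilon_j:=\frac{125}\sigma+\frac{22\cdot2^{-(J-j)}}{\sqrt\sigma}\le\frac12.$$

By (7), $\alpha_J\ge\prod_j(1-\epsilon_j)\ge\exp(-2\sum_j\epsilon_j)$. Using $J\le1+\log_4K$, $\sigma\ge1600$ and $\sigma\ge\tau/8$, we obtain
$$\alpha_J^2\ge\exp\Big(-\frac{500J}\sigma-\frac{88}{\sqrt\sigma}\Big)\ge e^{-3}K^{-3000/\tau}.$$

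Finally, $e_J\in W_{J-1}$ and $p_{J-1}=1/32$. Item 3 of Lemma 2 gives
$$f(z_N)\ge\frac Ln\sum_{r=1}^m\|P_r^{(J-1)}z_N\|^2\ge\frac{Lm}n\cdot\frac{\alpha_J^2}{128}\ge\frac{L}{1024e^3}K^{-3000/\tau}.\qquad∎$$

## E Proof of Theorem 3

Relabel the losses so that the order is $1,\dots,n$. Let
$$\Delta_B=z_{B+1}-z_B=-\eta\sum_ig_{B,i},\qquad\delta_B=\|\Delta_B\|.$$

Fix $B\ge1$. Put $w_i=y_{B,i}-y_{B-1,i}$ and $h_i=g_{B,i}-g_{B-1,i}$ for $i\le n$, and put $w_{n+1}=\Delta_B$. Then $w_1=\Delta_{B-1}$ and $w_{i+1}=w_i-\eta h_i$.

Convexity and smoothness give $\langle h_i,w_i\rangle\ge\|h_i\|^2/L$. Since $\eta\le1/L$,
$$\|w_{i+1}\|^2\le\|w_i\|^2-\frac\eta L\|h_i\|^2.$$
Summing over $i$ shows that
$$\rho_B:=\delta_{B-1}^2-\delta_B^2\ge\frac\eta L\sum_i\|h_i\|^2.$$
In particular, $\delta_B$ is non-increasing. By Cauchy–Schwarz, for every $i$,
$$\|w_i-\Delta_B\|\le\eta\sum_l\|h_l\|\le\sqrt{\tau\rho_B}.\tag{8}$$

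Inequality (1) with $A=B-1$ gives $-\eta\sum_i\langle g_{B,i},w_i\rangle\le\frac12(E_{B-1}-E_B)$. Combining this with (8) and $\Lambda_B\le\sqrt{\tau E_B}$, we obtain
$$\begin{aligned}\delta_B^2&=-\eta\sum_i\langle g_{B,i},w_i\rangle+\eta\sum_i\langle g_{B,i},w_i-\Delta_B\rangle\\&\le\tfrac12(E_{B-1}-E_B)+\tau\sqrt{E_B\rho_B}.\end{aligned}\tag{9}$$

Let $Z=\sum_{B=1}^KB\delta_B^2$. Summation by parts, Lemma 1 and $\delta_0\le2D$ give
$$\sum_{B=1}^KB(E_{B-1}-E_B)\le D^2,$$
$$\sum_{B=1}^KB^2\rho_B\le\delta_0^2+\sum_{B=1}^{K-1}(2B+1)\delta_B^2\le4D^2+3Z.$$
Multiply (9) by $B$ and sum. By Cauchy–Schwarz and Young's inequality,
$$Z\le\frac{D^2}2+\tau D\sqrt{4D^2+3Z}\le\frac{D^2}2+\frac{3\tau^2D^2}2+\frac{4D^2+3Z}6.$$
Thus $Z\le3(1+\tau^2)D^2$. Monotonicity gives $Z\ge K^2\delta_K^2/2$, which proves the first bound.

By item 1 of Lemma 1,
$$E_K\le\|z_K-x^*\|^2-\|z_{K+1}-x^*\|^2\le2D\delta_K.$$
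By item 2, $f(z_K)\le(1+\tau^2)E_K/(n\eta)$. The second bound follows because $2\sqrt6\le5$. ∎

## F Proof of Theorem 4

### F.1 Upper bound

We already have $f(z_K)\le LD^2/2$ and $f(z_K)\le15\tau^2LD^2/K$. The remaining bound is due to Evron et al. (2022) in the case of projections. We include a proof that covers all $\eta\le1/L$.

Take $x^*=0$. The epoch map is a linear contraction $G$. Define
$$\theta_B=\operatorname{tr}\big[(G^B)^\top(I-G^\top G)G^B\big]=\|G^B\|_F^2-\|G^{B+1}\|_F^2.$$
Then $\theta_B\ge0$ and $\sum_B\theta_B\le d$. Moreover,
$$\theta_B-\theta_{B+1}=\operatorname{tr}\big[(I-G^\top G)\,G^B(I-GG^\top)(G^B)^\top\big]\ge0,$$
since this is the trace of a product of two positive semidefinite matrices. Hence $\theta_K\le d/K$.

By Lemma 1, $E_K\le\|G^Kx_0\|^2-\|G^{K+1}x_0\|^2\le D^2\theta_K$. Therefore $f(z_K)\le2\tau dLD^2/K$.

### F.2 Lower bound

For $\tau<\tau_0$, the bound (6) suffices. Otherwise we use the reductions and notation of Section D.1. Set
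$$M=\min\Big\{\Big\lfloor\frac\sigma{800}\Big\rfloor,\Big\lfloor\frac d8\Big\rfloor\Big\},\qquad N=\max\Big\{K,\Big\lceil\frac{\sigma M}{400}\Big\rceil\Big\},\qquad q=\frac{\sigma M}{800N}.$$
Then $N\ge4M$, and
$$M\ge\frac{\min\{\tau,d\}}{\tau_0},\qquad\min\Big\{\frac14,\frac{\sigma M}{800K}\Big\}\le q\le\frac12.\tag{10}$$

Take a complex space with orthonormal basis $e_1,\dots,e_{2M-1},h_0,\dots,h_{2M-1}$. Its real dimension is $8M-2\le d$. Let $V$ be the span of the $e_k$, and define $R$ on $V$ by $Re_k=e^{2\pi\mathrm ik/N}e_k$. Then $R^N=I$.

The initial point is the unit vector
$$x_0=\sum_k\sqrt{w_k}\,e_k,\qquad w_k=\frac{\#\{(j,j')\in\{0,\dots,M-1\}^2:j+j'+1=k\}}{M^2}.$$
By orthogonality of the characters modulo $N$,
$$\sum_{B=1}^N|\langle x_0,R^Bx_0\rangle|=\sum_{B=1}^N\Big|\frac1M\sum_{j=0}^{M-1}e^{2\pi\mathrm ijB/N}\Big|^2=\frac NM.\tag{11}$$

**The first $m$ losses.** For $1\le k\le2M-1$, place the loop of Lemma 2 with $p=k/N\le\frac12$ in $\operatorname{span}(e_k,h_k)$, by a unitary map sending $v$ to $e_k$. The projection of the $r$-th loss is the direct sum of the $r$-th projections of these loops.

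In the order $1,\dots,m$, the product of these steps preserves $V$. It acts there as a diagonal contraction $\widetilde R$ with
$$\|\widetilde R-R\|\le\frac{200M}{N\sigma}.$$

**The next $2m$ losses.** Place the loop with $p=q$ in $\operatorname{span}(x_0,h_0)$, by a unitary map sending $u$ to $x_0$. Visit two copies of its projections in the order $1,\dots,m,m,\dots,1$.

The product of these steps also preserves $V$. It acts there as $I-(1-\mu)x_0x_0^*$, where $0\le1-\mu\le200q/\sigma$.

**Return to the initial point.** The epoch map on $V$ is the contraction $G=(I-(1-\mu)x_0x_0^*)\widetilde R$. For a unit vector $y\in V$,
$$\|(G-R)y\|\le\|\widetilde R-R\|+(1-\mu)|\langle x_0,Ry\rangle|.$$
Telescoping $G^N-R^N$ and using (11), we obtain
$$\|z_N-x_0\|\le\sum_{B=0}^{N-1}\|(G-R)R^Bx_0\|\le\frac{200M}\sigma+\frac{200q}\sigma\cdot\frac NM\le\frac14+\frac14.$$

Thus $|\langle x_0,z_N\rangle|\ge\frac12$. Item 3 of Lemma 2, applied to the second group of losses, gives
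$$f(z_N)\ge\frac{Lm}n\cdot\frac q4\,|\langle x_0,z_N\rangle|^2\ge\frac{Lq}{128}.$$
By (10) and $\sigma\ge\tau/8$, this is at least an absolute constant times $L\min\{1,\tau\min\{\tau,d\}/K\}$. ∎
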